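# The Minimax Regret of the k-Server and k-Taxi Problems Is Almost Linear in the Fleet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $k$ servers must answer $T$ requests in a metric space with $n$ points and unit diameter. We study regret against the best policy that gives each server a fixed home and sends it back there after every request. Generic online learning gives regret $O(k\sqrt{T\log n})$, whereas paging admits $O(\sqrt{kT\log n})$. We determine the exponent of $k$ for general metrics. Every randomized $k$-server algorithm has worst-case regret at least $k^{1-o(1)}\sqrt{T\log n}$, already when $\log n=k^{o(1)}$. The proof turns a locally decodable code into a metric space in which the learner gains nothing by skipping return trips. We also improve the upper bound to $O(k\sqrt{T\log n/\log k})$, for both the $k$-server and the $k$-taxi problem, by estimating the cost of a fleet from a small sample of its servers. Thus the generic bound has the correct exponent, and the $o(1)$ in the lower bound cannot be removed.

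## 1. Introduction

Ambulance services, repair crews and taxi companies often follow a simple rule. Every vehicle has a base, each call is answered from the most convenient base, and the vehicle drives back when the job is done. The rule works well when the bases suit the demand, but demand is rarely known in advance. An operator who moves vehicles as calls arrive would like to do almost as well as the best bases in hindsight.

The standard models are the $k$-server problem (Manasse et al. 1990) and its extension to one-way trips, the $k$-taxi problem (see Coester and Koutsoupias 2019). The best general regret bound that we know of is $O(k\sqrt{T\log n})$. It treats every placement of the fleet as an expert. One factor $\sqrt k$ arises because there are up to $n^k$ placements. A second arises because changing the placement may move all $k$ servers. On the uniform metric, which is the paging problem, the second factor disappears (Daniely and Mansour 2019). These results leave open whether regret on general metrics grows like $\sqrt k$, like $k$, or at an intermediate rate.

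### 1.1. Main Contributions

Three features separate the problem from prediction with expert advice, and each obstructs the usual lower bound arguments.

- First, a request is served by a single server, so losses cannot be assigned freely to placements.
- Second, servers are interchangeable. If one location becomes valuable, the learner can borrow a server for it and leave the rest of the fleet alone.
- Finally, the learner need not make the return trips that the benchmark pays for. When $k=1$, the triangle inequality alone gives bounded regret.

We show that the exponent of $k$ is nevertheless one. Our results are as follows.

1. **An Almost Linear Lower Bound.** For large $k$, the minimax $k$-server regret is at least $k^{1-2/\log\log k}\sqrt{T\log n}$ whenever $\log n\ge k^{3/\log\log k}$ and $T\ge k^2\log n$ (Theorem 2). Hence no guarantee of the form $k^{1-\beta}\sqrt T\,\mathrm{polylog}(nT)$ holds for any $\beta>0$, even with unlimited computation.

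2. **An Improved Upper Bound.** For $T\ge k^2\log k\log n$, the minimax regret of both problems is $O(k\sqrt{T\log n/\log k})$ (Theorem 1). This is $O(k\sqrt T)$ when $n$ is polynomial in $k$. The result is information-theoretic, and we make no claim about running time.

3. **Small Networks and an Extension.** We do not determine the exponent under the further restriction that $n$ is polynomial in $k$. We do prove that the paging rate fails there by more than any polylogarithmic factor, and that an exponent below one would imply a strong lower bound for locally decodable codes. Our bounds also carry over to online $k$-median with movement costs.

### 1.2. Related Literature

*Regret in Server Problems.* Most work on server problems concerns the competitive ratio against the offline optimum; see Coester et al. (2026) for a recent result on $k$-taxi. Such multiplicative guarantees do not give sublinear regret. Blum and Burch (2000) connected metrical task systems with expert advice, and Blum et al. (2003) studied static benchmarks for lists and trees. The closest work is Daniely and Mansour (2019). They use the round-trip benchmark considered here, treat $k$-server as a task system on placements, and obtain regret $O(\sqrt{kT\log n})$ for paging. Lower bounds of order $\sqrt{kT}$ are known for the related problem of maximizing cache hits (Paschos et al. 2019, Bhattacharjee et al. 2020). We know of no earlier $k$-server regret lower bound with a larger exponent of $k$.

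*Learning with Movement Costs.* With $M$ experts and switching cost $k$, regret $O(\sqrt{kT\log M})$ is attainable (Kalai and Vempala 2005, Geulen et al. 2010). This is optimal for arbitrary losses (see Altschuler and Talwar 2018). Christou et al. (2023) study efficient online clustering with movement costs, with a multiplicative factor on the benchmark. Our upper bound uses chained exponential weights (see Cesa-Bianchi et al. 2017), with a loss correction in the spirit of Cesa-Bianchi et al. (2007).

*Local Decoding and Extrapolation.* The codes in our lower bound are locally decodable in the sense of Katz and Trevisan (2000). We use the derivative-based construction of Woodruff and Yekhanin (2007) and Kopparty et al. (2014), with parameters chosen for our purpose. Briët et al. (2017) relate such codes to the failure of uniform convergence for low-influence functions. Our estimator adapts the polynomial extrapolation used to estimate support sizes and unseen species (Orlitsky et al. 2016, Wu and Yang 2019).

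## 2. Model

*Network.* Let $(X,d)$ be a metric space with at most $n$ points and diameter at most one. There are $k\ge2$ servers, and $n>k$. The learner knows the metric, the initial positions and the horizon $T$. Logarithms are natural, and a *$k$-set* is a subset of $X$ of size $k$.

*Requests.* A $k$-taxi request is a pair $(o_t,e_t)\in X^2$. After seeing it, the learner selects a server and moves it to the origin $o_t$. That server is then carried to $e_t$ at no charge. The $k$-server problem is the case in which $o_t=e_t$ for every $t$.

*Costs.* The learner may make further moves at any time. Its cost $\mathrm{ALG}$ is the total distance moved, excluding the carried trips. The learner may randomize, and the request sequence is fixed independently of its random choices.

## 3. Benchmark Policy and Learning Setup

*Benchmark Policy.* A nonempty set $C$ of at most $k$ homes defines the policy that serves each request from the best home and then returns the server to it. Its cost is
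$$\mathrm{STAT}(C)=2\sum_{t=1}^T\ell_t(C),\qquad \ell_t(C)=\min_{c\in C}\frac{d(c,o_t)+d(e_t,c)}2\in[0,1].$$
We use the same formula for $\ell_t$ on larger sets, and put $\ell_t(\emptyset)=1$.

*Regret Definition.* The minimax regret is
$$R^{\rm taxi}(k,n,T)=\sup\ \inf_{\rm ALG}\ \max_{\text{requests}}\Big(\mathbb E[\mathrm{ALG}]-\min_C\mathrm{STAT}(C)\Big),$$
where the supremum is over metrics and initial positions. Restricting to $k$-server requests defines $R^{\rm serv}\le R^{\rm taxi}$. Charging the benchmark for its initial move would change either quantity by at most $k$.

*Surrogate Game.* Suppose that $|X|>k$. In the surrogate game, the learner chooses a $k$-set $C_t$ before request $t$ and pays
$$\sum_{t=1}^T\ell_t(C_t)+\sum_{t=2}^T|C_t\setminus C_{t-1}|.\tag{1}$$
Its regret is measured against $\min_C\sum_t\ell_t(C)$.

**Lemma 1.** *A strategy with regret $R$ in the surrogate game gives a $k$-taxi algorithm with regret at most $k+2R$.*

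Indeed, move to $C_1$ at cost at most $k$. In round $t$, make the round trip from $C_t$, and then move the servers on $C_t\setminus C_{t+1}$ to $C_{t+1}\setminus C_t$. The total cost is at most $k$ plus twice (1). Jiang et al. (2025) use this accounting for a divisible fleet: repositioning is charged to the period that caused it, with an error controlled by the movement of the targets.

## 4. Online Learning with an Improved Regret Guarantee

### 4.1. Learning Challenges and Algorithm Design

To improve on the generic bound, we must use the form of the losses. Call $L$ a *miss function* if
$$L(C)=\sum_{U\subseteq X}\lambda_U\,\mathbf 1\{C\cap U=\emptyset\},\qquad\lambda_U\ge0.$$
Its *weight* is $\sum_U\lambda_U$. The *influence* of a point $c$ is $\sum_{U\ni c}\lambda_U$. Each $\ell_t$ is a miss function of weight one, since
$$\ell_t(C)=\int_0^1\mathbf 1\big\{C\cap\{c:\ell_t(\{c\})\le\theta\}=\emptyset\big\}\,d\theta.$$
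Sums and averages of miss functions are again miss functions.

Our strategy has three parts. It removes points of large influence by borrowing a few servers. It estimates the remaining loss from samples of the fleet. It then runs exponential weights on these samples, which have shorter descriptions than full placements. All proofs for this section are in Appendix A.

### 4.2. Borrowing Servers and Sampling the Fleet

**Lemma 2 (Borrowing).** *Let $K\ge1$ be an integer with $B=K^2\le k$, and let $L$ be a miss function of weight at most $B$. There is a set $A$ such that $F(C)=L(C\cup A)$ is a miss function with all influences at most $K$. Moreover, for every $k$-set $C$ there is a $k$-set $C'$ with*
$$L(C')+2|C'\setminus C|\le\widetilde L(C):=\min\{L(C),\,F(C)+3K\}.$$

The learner can therefore obtain the loss $\widetilde L(C)$, including the cost of moving to $C'$ and back. This loss never exceeds $L(C)$, and it lies between $F(C)$ and $F(C)+3K$.

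A *$p$-sample* of $C$ keeps each point independently with probability $p$.

**Lemma 3 (Extrapolation).** *For every integer $D\ge2$ there are reals $\alpha_0,\dots,\alpha_{2D}$ with the following property. Let $F$ be a miss function with weight at most $B=K^2$ and influences at most $K$, and define*
$$\widehat F(Y_1,\dots,Y_{2D})=\sum_{r=0}^{2D}\alpha_rF(Y_1\cup\dots\cup Y_r).$$
*If $0<p<1$ and the $Y_i$ are independent $p$-samples of a set $C$, then*
$$\mathbb E\big|\widehat F(Y_1,\dots,Y_{2D})-F(C)\big|\le B\left(\frac1{D^4p^2}+\frac{81^D}{\sqrt K}\right).$$

We will take $D$ of order $\log k$. Samples of total size $O(k/\log k)$ then estimate the loss to within a small constant fraction of $B$. This is the source of the improvement.

### 4.3. Chaining with Switching Costs

The estimates are accurate only on average over the samples. We therefore need a regret bound that involves the estimation errors of the comparator alone.

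Let $\mathcal Z_1,\dots,\mathcal Z_J$ be finite sets with positive probability distributions $\pi_1,\dots,\pi_J$. In round $w\le W$, the learner chooses $z^w\in\prod_j\mathcal Z_j$. It then sees functions $G_{w,j}:\mathcal Z_j\to\mathbb R$, where $0\le G_{w,J}\le k$. Put $G_{w,0}=0$ and
$$\Delta_{w,j}(z)=G_{w,j}(z_j)-G_{w,j-1}(z_{j-1}).$$

**Lemma 4 (Chaining).** *Let the rates $\eta_j>0$ satisfy $\eta_{j+1}\ge\frac32\eta_j$ and $12k\eta_J\le1$. There is a randomized strategy such that, for every fixed sequence of functions and every $z$,*
$$\mathbb E\Big[\sum_wG_{w,J}(z^w_J)+k\sum_{w<W}\mathbf 1\{z^{w+1}\ne z^w\}\Big]\le\sum_wG_{w,J}(z_J)+\sum_j\frac{\log(1/\pi_j(z_j))}{\eta_j}+12k\sum_{w,j}\eta_j|\Delta_{w,j}(z)|.$$

### 4.4. Regret Guarantee

By the minimax theorem, it suffices to handle a request sequence drawn from an arbitrary known distribution. For large $k$, set $K=\lfloor k^{1/4}\rfloor$ and $B=K^2$. Let $D=2^J$ be the largest power of two not exceeding $(\log k)/50$. Let $\mathcal Z_J$ consist of the $k$-sets. For $j<J$, let $\mathcal Z_j$ consist of the $2D$-tuples of subsets of $X$.

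> **Algorithm 1.** Split the horizon into $W=\lceil T/B\rceil$ windows of length at most $B$. In window $w$:
>
> 1. Compute $L_w(C)=\mathbb E[\sum_{t\in w}\ell_t(C)\mid\text{earlier requests}]$ for each $C$. Obtain $F_w$ and $\widetilde L_w$ from Lemma 2.
> 2. Obtain $z^w$ from the strategy of Lemma 4.
> 3. Throughout the window, play the set $C'$ that Lemma 2 assigns to $C=z^w_J$.
> 4. Report $G_{w,J}=\widetilde L_w$, and $G_{w,j}=\widehat F_w$ for $1\le j<J$.

**Theorem 1 (Regret Upper Bound).** *There is an absolute constant $c_0$ such that, for all $n>k\ge2$ and $T\ge k^2\log k\log n$,*
$$R^{\rm serv}(k,n,T)\le R^{\rm taxi}(k,n,T)\le c_0\,k\sqrt{\frac{T\log n}{\log k}}.$$

At level $j$ we compare with samples of the best home set, taken at rate $2^j/D^2$. Their description length is $O(2^jk\log n/D)$, and their error per request is $O(4^{-j})$. The contributions of the levels to the regret form a convergent geometric series.

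## 5. Regret Lower Bound from Locally Decodable Codes

Section 4 indicates what a hard instance must look like. The advantage of one placement over another should be spread across the fleet, so that borrowing does not help. It should also be invisible in small samples of the fleet. Locally decodable codes supply both properties. All proofs for this section are in Appendix B.

### 5.1. Codes with Many Disjoint Decoding Sets

**Definition 1.** An *$(N,m,q,s)$-code* over a finite alphabet $\Sigma$ is a map $E:\{0,1\}^m\to\Sigma^N$ with the following structure. For each $a\in[m]$ there are pairwise disjoint sets $S_{a,1},\dots,S_{a,s}\subseteq[N]$ of size $q$, and functions $f_{a,j}:\Sigma\to\{0,1\}$ for $j\in[N]$, such that
$$u_a=\bigoplus_{j\in S_{a,i}}f_{a,j}(E(u)_j)\qquad\text{for all }u\text{ and }i.$$

**Lemma 5.** *Let $Q\ge4$ be a power of two.*

*(a) For each $v\ge1$ there is a code with $N=m=Q^v$, $q=Q-1$, $s\ge N/Q$ and $\log|\Sigma|\le4^v\log Q$.*

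*(b) There is a code with $N=Q^{16Q}$, $m=16^{Q-2}$, $q=Q-1$, $s\ge N/Q$ and $|\Sigma|=Q$.*

These are a multiplicity code and a Reed–Muller code, respectively.

### 5.2. Construction of the Metric

Fix a code with $2N+s\le k$. We create $k$ *slots*. For $j\in[N]$ and $b\in\{0,1\}$, slot $(j,b)$ contains a home $h_{j,b,\sigma}$ for each $\sigma\in\Sigma$. Each of the other $k-2N$ slots is a *reserve slot* $i$, containing a single home $h_i$.

There are three kinds of request types. A type $r$ assigns a distance $\kappa_r(h)$ to each home $h$. This distance is $2$ except in the following cases.

| Type | Homes at distance $1$ | Home at distance $9/8$ |
|---|---|---|
| *Anchor* of a slot | all homes in that slot | none |
| *Probe* $(a,j)$ | $h_{j,b,\sigma}$ with $f_{a,j}(\sigma)=b$ | none |
| *Test* $(a,i,z)$, with $i\le s$ and $z\in\{0,1\}^{S_{a,i}}$ | $h_{j,z_j,\sigma}$ with $j\in S_{a,i}$ and $f_{a,j}(\sigma)\ne z_j$ | $h_i$ |

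The space consists of the homes and seven copies of each type, numbered $0,\dots,6$. For request points $r$ and $r'$, possibly equal, put
$$\bar d(r,r')=\min\Big\{3,\ \min_h\big[\kappa_r(h)+\kappa_{r'}(h)\big]\Big\}\in[2,3].$$
For distinct points, define $d(h,h')=2$, $d(r,h)=\kappa_r(h)$ and $d(r,r')=\bar d(r,r')$. This is a metric of diameter at most $3$. We rescale it at the end of the proof.

*Request Sequence.* The servers start at copy $0$ of the $k$ anchors. For an integer $\rho\ge1$ there are $m\rho$ phases, and each index $a\in[m]$ is assigned in advance to $\rho$ of them. Phase $p$ uses copy $p\bmod 7$ of every type. If its index is $a$, it proceeds as follows.

1. Request the probes $(a,j)$ for all $j\in[N]$.
2. Draw a fresh uniform bit $y_p$. For each $i\le s$, draw $z_{p,i}$ uniformly among the patterns of parity $y_p$, and request the test $(a,i,z_{p,i})$.
3. Request all $k$ anchors. We call this *sweep $p$*.

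A probe draws away one of the two servers of its coordinate, which commits the learner to a bit. A test is expensive exactly when its pattern equals the committed bits. The learner commits before $y_p$ is drawn, so it meets expensive tests at rate $2^{-q}$. The next lemma shows that no other use of the servers does better.

**Lemma 6 (No Gain from Shortcuts).** *Let $T_0$ be the number of requests above. Every online algorithm satisfies*
$$\mathbb E[\mathrm{ALG}]\ge2T_0+\tfrac14\,m\rho s2^{-q}.$$

### 5.3. The Exponent of the Fleet Size

A static placement can store a codeword $E(u)$ in its choice of homes. It then has no expensive test in any phase with $y_p\ne u_a$. Each of the $m$ message bits thus controls the cost of $s$ requests per phase, and each can be chosen in hindsight.

**Proposition 1.** *Suppose that an $(N,m,q,s)$-code over $\Sigma$ exists. If $k\ge3N$, $n\ge k(|\Sigma|+14m2^q)$ and $T\ge2km$, then*
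$$R^{\rm serv}(k,n,T)\ge\frac{s}{252\,N\,2^q}\sqrt{kmT}.$$

Lemma 5(a) allows $m=k^{1-o(1)}\log n$ while keeping $2^qN/s=k^{o(1)}$. This gives our main result.

**Theorem 2 (Regret Lower Bound).** *For all sufficiently large $k$, all $n$ with $\log n\ge k^{3/\log\log k}$, and all $T\ge k^2\log n$,*
$$R^{\rm taxi}(k,n,T)\ge R^{\rm serv}(k,n,T)\ge k^{1-2/\log\log k}\sqrt{T\log n}.$$

Where Theorems 1 and 2 both apply, the minimax regret of both problems is $k^{1-o(1)}\sqrt{T\log n}$.

## 6. Discussion and Extension

### 6.1. Challenge of Small Networks

The metrics in Theorem 2 have superpolynomially many points. The paging rate also fails on much smaller ones.

**Theorem 3.** *There is a constant $c_1>0$ such that, for all sufficiently large $k$ and all $T\ge k^2$,*
$$R^{\rm serv}(k,k^2,T)\ge k^{1/2+c_1/\log\log k}\sqrt T.$$

A polynomial gap remains between this bound and Theorem 1. Lowering the exponent in the upper bound would have the following consequence.

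**Corollary 1.** *Suppose that $R^{\rm serv}(k,k^3,T)=O(k^{1-\beta}\sqrt T)$ for some $\beta>0$ and all $T\ge k^2$. Then, for every fixed $q$, binary $(N,m,q,s)$-codes with $s=\Omega(N)$ satisfy $m=O(N^{1-2\beta})$.*

The exponent in this conclusion does not depend on $q$. In the bounds that we know of, it tends to one as $q$ grows. For example, it is $1-2/q$ for even $q$, up to logarithmic factors (Kerenidis and de Wolf 2004). Theorem 3 and Corollary 1 are proved in Appendix C.

### 6.2. Extension to Online Clustering with Movement Costs

In online $k$-median with movement costs, the learner places $k$ centers before each client arrives. It pays the distance from the client to the nearest center, plus the distance moved by the centers. The benchmark is the best fixed set of centers.

The learner's cost is at most (1), so the proof of Theorem 1 gives the same upper bound. Conversely, the argument of Lemma 1 turns a clustering algorithm with regret $R$ into a $k$-server algorithm with regret at most $k+2R$. Theorems 2 and 3 therefore hold for this problem as well, up to constant factors.

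## 7. Conclusion

Although each request moves only one server, learning where to base a fleet is almost as hard as learning among $n^k$ unrelated experts with switching cost $k$. The structure of the losses saves a factor of at least order $\sqrt{\log k}$, and at most $k^{o(1)}$ in the worst case. The exact subpolynomial factor remains open, as does the exponent on metrics of polynomial size.

---

# Supplemental Materials

## Appendix A. Analysis of the Upper Bound

### A.1. Proof of Lemma 2

Start with $A=\emptyset$. While some point $c$ satisfies $L(A)-L(A\cup\{c\})>K$, add it to $A$. Since $0\le L\le K^2$, the process stops with $|A|\le K$.

The function $F$ is obtained from $L$ by deleting the terms with $U\cap A\ne\emptyset$. The influence of $c$ in $F$ is $L(A)-L(A\cup\{c\})$, which is at most $K$.

For any set $S$,
$$\sum_{c\in S}\big[L(S\setminus\{c\})-L(S)\big]=\sum_{U:\,|U\cap S|=1}\lambda_U\le B.\tag{2}$$
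Because $B\le k$, a set of size greater than $k$ has a point whose removal increases $L$ by at most one. Remove such points from $C\cup A$ until a $k$-set $C'$ remains. Then $L(C')\le F(C)+K$ and $|C'\setminus C|\le K$, which gives the bound $F(C)+3K$. If $L(C)$ is smaller than this bound, take $C'=C$ instead. ∎

### A.2. Proof of Lemma 3

Let $\Psi_j$ be the Chebyshev polynomials of the second kind. They satisfy
$$\Psi_0=1,\qquad\Psi_1=2x,\qquad\Psi_{j+1}=2x\Psi_j-\Psi_{j-1},\qquad\Psi_{D-1}(\cos\theta)=\frac{\sin D\theta}{\sin\theta}.$$
Each is even or odd. Hence $(\Psi_{D-1}(x)/D)^4=P(x^2)$ for a polynomial $P(u)=\sum_{r=0}^{2D}\alpha_ru^r$. The trigonometric formula gives
$$P(1)=1,\qquad0\le P(u)\le\frac1{D^4(1-u)^2}\quad\text{for }0\le u<1.$$
By the recurrence, the absolute values of the coefficients of $\Psi_j$ sum to at most $3^j$. Thus $\sum_r|\alpha_r|\le81^D$.

*Bias.* The set $Y_1\cup\dots\cup Y_r$ misses $U$ with probability $(1-p)^{r|C\cap U|}$. Therefore
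$$\mathbb E\widehat F=\sum_U\lambda_UP\big((1-p)^{|C\cap U|}\big).$$
The terms with $C\cap U=\emptyset$ sum to $F(C)$. In every other term the argument of $P$ is at most $1-p$. It follows that $|\mathbb E\widehat F-F(C)|\le B/(D^4p^2)$.

*Fluctuation.* We use the Efron–Stein inequality in the following form (Boucheron et al. 2013, Theorem 3.1). If $g$ is a function of independent variables and $g_i$ does not depend on the $i$th variable, then $\operatorname{Var}g\le\sum_i\mathbb E(g-g_i)^2$.

The points of $C$ belong to $Z=Y_1\cup\dots\cup Y_r$ independently. The differences $F(Z\setminus\{c\})-F(Z)$ lie in $[0,K]$. By (2) applied to $F$, they sum to at most $B$. Hence $\operatorname{Var}F(Z)\le KB=B^2/K$, and
$$\mathbb E|\widehat F-\mathbb E\widehat F|\le\sum_r|\alpha_r|\frac B{\sqrt K}\le\frac{81^DB}{\sqrt K}.$$
Adding the two bounds proves the lemma. ∎

### A.3. Proof of Lemma 4

Define the correction $b_w=12k\sum_j\eta_j|\Delta_{w,j}|$ and the corrected loss $g_w(z)=G_{w,J}(z_J)+b_w(z)$. Then
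$$g_w=\sum_j\Delta'_{w,j},\qquad\text{where }\Delta'_{w,j}=\Delta_{w,j}+12k\eta_j|\Delta_{w,j}|.$$
The term $\Delta'_{w,j}$ depends only on $z_{\le j}$, and $|\Delta'_{w,j}|\le2|\Delta_{w,j}|$.

*The strategy.* For real $\tau\in[0,W]$, put $V_J^\tau(z)=\int_0^\tau g_{\lceil\theta\rceil}(z)\,d\theta$. Define recursively
$$V_{j-1}^\tau(z_{<j})=-\frac1{\eta_j}\log\sum_{z_j}\pi_j(z_j)e^{-\eta_jV_j^\tau(z_{\le j})},\qquad\nu^\tau(z)=\prod_{j=1}^J\pi_j(z_j)e^{-\eta_j(V_j^\tau-V_{j-1}^\tau)}.$$
The $j$th factor is a conditional distribution of $z_j$ given $z_{<j}$, so $\nu^\tau$ is a probability distribution. The strategy plays $z^w\sim\nu^{w-1}$ and couples consecutive plays maximally. Thus $\Pr(z^{w+1}\ne z^w)=\mathrm{TV}(\nu^{w-1},\nu^w)$.

*Movement.* For $\tau\in(w-1,w)$, differentiation and downward induction on $j$ give
$$\dot V_j^\tau=\mathbb E_{\nu^\tau}[g_w\mid z_{\le j}].$$
The terms $\Delta'_{w,i}$ with $i<j$ cancel in $\dot V_j^\tau-\dot V_{j-1}^\tau$. Consequently,
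$$\mathbb E_{\nu^\tau}|\dot V_j^\tau-\dot V_{j-1}^\tau|\le2\sum_{i\ge j}\mathbb E_{\nu^\tau}|\Delta'_{w,i}|\le4\sum_{i\ge j}\mathbb E_{\nu^\tau}|\Delta_{w,i}|.$$
We have $\frac d{d\tau}\log\nu^\tau=-\sum_j\eta_j(\dot V_j^\tau-\dot V_{j-1}^\tau)$ and $\sum_{j\le i}\eta_j\le3\eta_i$. Hence
$$\|\dot\nu^\tau\|_1\le12\sum_i\eta_i\,\mathbb E_{\nu^\tau}|\Delta_{w,i}|=\frac{\mathbb E_{\nu^\tau}b_w}k.$$
Let $\beta_w=\int_{w-1}^w\mathbb E_{\nu^\tau}b_w\,d\tau$. Then $\mathrm{TV}(\nu^{w-1},\nu^\tau)\le\beta_w/(2k)$ for all $\tau\in[w-1,w]$.

*Total cost.* Since $0\le G_{w,J}\le k$,
$$\mathbb E_{\nu^{w-1}}G_{w,J}+k\,\mathrm{TV}(\nu^{w-1},\nu^w)\le\int_{w-1}^w\mathbb E_{\nu^\tau}G_{w,J}\,d\tau+\beta_w=V_0^w-V_0^{w-1}.$$
As $V_0^0=0$, the expected total cost is at most $V_0^W$. Keeping a single term in each sum of the recursion gives, for every $z$,
$$V_0^W\le\sum_wg_w(z)+\sum_j\frac{\log(1/\pi_j(z_j))}{\eta_j}.$$
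This is the claimed bound. ∎

### A.4. Proof of Theorem 1

If $|X|\le k$, make every point a home, which gives regret at most $k$. Otherwise, by Lemma 1, it suffices to bound the regret of the surrogate game. Since the losses decrease when homes are added, the best comparator may be taken to be a $k$-set.

First apply Lemma 4 with $J=1$, $G_{t,1}=\ell_t$, the uniform prior on $k$-sets, and $\eta_1=\frac1{12}\sqrt{\log n/T}$. This gives regret at most $13k\sqrt{T\log n}$, which proves the theorem for bounded $k$.

Now let $k$ be large. Since $81^D\le k^{0.09}$ and $\sqrt K\sim k^{1/8}$, we may assume
$$D\ge2,\qquad\frac{81^D}{\sqrt K}\le D^{-2},\qquad\frac3K\le D^{-2}.\tag{3}$$
The surrogate game has finitely many request sequences and finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected regret of Algorithm 1 under each distribution on sequences.

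*Parameters.* Let $\pi_J$ be uniform. For $j<J$, let $\pi_j$ put each point in each of the $2D$ sets independently with probability $1/n$. Set
$$\eta=\sqrt{\frac{\log n}{DT}},\qquad\eta_j=\min\Big\{3^j\eta,\ \frac{(2/3)^{J-j}}{12k}\Big\}.$$
These rates satisfy the conditions of Lemma 4.

*Cost of the algorithm.* The learner's random choices are independent of the requests. Its conditional expected loss in window $w$ is therefore $L_w(C')$. We bound its movement by routing it from $z_J^w$ to $C'$, back to $z_J^w$, and on to $z_J^{w+1}$. By Lemma 2, the expectation of (1) is at most the expectation of the left side of Lemma 4.

*A random comparator.* Fix the request sequence, which fixes all the functions $G_{w,j}$. Let $C^*$ be its best $k$-set. Take $z_J=C^*$. For $j<J$, let $z_j$ consist of $2D$ independent $p_j$-samples of $C^*$, where $p_j=2^j/D^2$. Lemma 4 holds for every $z$, so we may average it over this choice.

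A set $Y$ contributes at most $|Y|\log n+2$ to $\log(1/\pi_j)$. For $j<J$, this gives
$$\mathbb E\log\frac1{\pi_j(z_j)}\le2D(p_jk\log n+2)\le\frac{4\cdot2^jk\log n}D.$$
The final bound also holds for $j=J$. Bounding $1/\eta_j$ by the sum of its two possible values, we obtain
$$\sum_j\frac{\mathbb E\log(1/\pi_j(z_j))}{\eta_j}\le\frac{8k\log n}{D\eta}+192k^2\log n.\tag{4}$$

Recall that $|\widetilde L_w-F_w|\le3K=3B/K$. Lemma 3 and (3) give
$$\mathbb E|G_{w,j}(z_j)-\widetilde L_w(C^*)|\le B(4^{-j}+2D^{-2})\le3B4^{-j}\qquad(1\le j<J).$$
The bound $3B4^{-j}$ is trivial for $j=0$ and $j=J$. Thus $\mathbb E|\Delta_{w,j}(z)|\le15B4^{-j}$. Since $BW\le2T$,
$$12k\sum_{w,j}\eta_j\,\mathbb E|\Delta_{w,j}(z)|\le1080\,k\eta T.\tag{5}$$

*Return to the realized losses.* We have $\widetilde L_w(C^*)\le L_w(C^*)$. For each fixed $C$, the variables $L_w(C)-\sum_{t\in w}\ell_t(C)$ are martingale differences with conditional range at most $B$. Hoeffding's lemma and the sub-Gaussian maximal inequality, applied to at most $n^k$ sets, give
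$$\mathbb E\max_C\Big[\sum_wL_w(C)-\sum_t\ell_t(C)\Big]\le B\sqrt{\frac{Wk\log n}2}\le k^{3/4}\sqrt{T\log n}.\tag{6}$$

The expected regret is at most the sum of the right sides of (4), (5) and (6). Since $D=\Theta(\log k)$, this sum is
$$O\Big(k\sqrt{T\log n/\log k}+k^2\log n\Big).$$
The first term dominates when $T\ge k^2\log k\log n$. ∎

## Appendix B. Analysis of the Lower Bound

### B.1. Proof of Lemma 5

Let $\mathbb F$ be the field with $Q$ elements. Fix an $\mathbb F_2$-linear map $\chi:\mathbb F\to\mathbb F_2$ with $\chi(1)=1$. In both parts, the coordinates of the code are the points of $\mathbb F^v$. The lines through a point, with that point removed, are disjoint sets of size $Q-1$. There are $(Q^v-1)/(Q-1)\ge N/Q$ of them. They will be the decoding sets.

(a) Index the message by $\mathbb F^v$. Let $P_u$ be the polynomial of degree at most $Q-1$ in each variable with $P_u(a)=u_a$ for all $a$. The symbol $E(u)_x$ lists the coefficients of all monomials of total degree at most $v$ in $P_u(x+Z)$. It consists of $\binom{2v}v\le4^v$ field elements.

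Fix $a$ and a line through it, with a chosen direction $b$. The polynomial $g(\tau)=P_u(a+\tau b)$ has degree at most $v(Q-1)$. Let $x=a+\tau_0b$ with $\tau_0\ne0$. Substituting $Z=(\tau-\tau_0)b$ shows that the residue of $g$ modulo $(\tau-\tau_0)^{v+1}$ is a linear function of $E(u)_x$.

These $Q-1$ moduli are pairwise coprime, and their product has degree $(v+1)(Q-1)>\deg g$. By the Chinese remainder theorem, $g$ is a linear function of its residues. Hence
$$u_a=g(0)=\sum_x\phi_{a,x}(E(u)_x),$$
where $x$ ranges over the punctured line and the linear forms $\phi_{a,x}$ do not depend on $u$. Put $f_{a,x}=\chi\circ\phi_{a,x}$ and $f_{a,a}=0$. This is well defined because each $x\ne a$ lies on exactly one line through $a$.

(b) Take $v=16Q$. Since $\binom v{Q-2}\ge16^{Q-2}$, we can choose distinct sets $I_1,\dots,I_m\subseteq[v]$ of size $Q-2$. Let
$$E(u)_x=P_u(x)=\sum_au_a\prod_{i\in I_a}x_i.$$
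At the indicator vector of $I_a$, this polynomial equals $u_a$. Its restriction to a line through that vector has degree at most $Q-2$. Interpolation therefore expresses $u_a$ as a fixed linear combination of the other $Q-1$ values on the line. Apply $\chi$ to each term as in part (a). ∎

### B.2. Proof of Lemma 6

We first check that $d$ is a metric. A triangle of three homes, or of three request points, has all sides in $[2,3]$. In a triangle $r,r',h$, we have $d(r,r')\le d(r,h)+d(h,r')$ by definition, and $d(r,r')\ge2$ is a longest side. In a triangle $r,h,h'$, the side $d(h,h')=2$ is a longest side, and the other two are at least one.

*Predecessors.* Regard the initial positions as a sweep $0$ served by $k$ distinct servers. The *predecessor* of a request is the previous request served by the same server. Each request is the predecessor of at most one other. By the triangle inequality, $\mathrm{ALG}$ is at least the sum of the distances from requests to their predecessors.

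Consider a request in phase $p$ at point $r$, whose predecessor is at point $r'$. Call the request

- *far* if $\bar d(r',r)=3$;
- *stale* if its predecessor came before sweep $p-1$;
- *free* if $r'=r$.

Let $\Phi$ be the number of far requests. Let $I$ be the number of pairs (server, sweep) in which the server is idle, meaning that it serves no request of that sweep.

If $i$ servers are idle in a sweep, then exactly $i$ requests of the sweep have their predecessors in the same sweep. These requests are far, because distinct anchors have $\bar d=3$. Thus $I\le\Phi$.

The server of a stale request in phase $p$ was idle in sweep $p-1$, and a server has at most one stale request per phase. So there are at most $I\le\Phi$ stale requests.

A point recurs only after at least seven phases. The server of a free request was therefore idle in at least six sweeps since its predecessor. These (server, sweep) pairs are distinct for distinct free requests. So there are at most $\Phi/6$ free requests.

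The quantities $d(r',r)$ and $\bar d(r',r)$ differ only at free requests, and by at most $3$. Summing over the $T_0$ requests gives
$$\mathrm{ALG}\ge\sum\bar d(r',r)-\Phi/2.\tag{7}$$

*Committed bits.* Let $a$ be the index of phase $p$. Put $x_{p,j}=1$ if the predecessor of probe $(a,j)$ is the anchor of slot $(j,1)$ in sweep $p-1$. Otherwise put $x_{p,j}=0$. Call test $i$ of this phase *matched* if $z_{p,i}$ equals the restriction of $x_p$ to $S_{a,i}$. Let $M$ be the total number of matched tests.

The vector $x_p$ is determined before $y_p$ is drawn. Conditionally on that history, each $z_{p,i}$ is uniform on all $2^q$ patterns. Hence
$$\mathbb EM=m\rho s2^{-q}.\tag{8}$$

*Cost of a matched test.* The *group* of test $i$ in phase $p$ consists of that test, the probes of the phase with $j\in S_{a,i}$, and the anchor of reserve slot $i$ in sweep $p$. Groups are disjoint. Thus at least $M-2\Phi$ matched tests have a group with no far or stale request. Consider one such test, with pattern $z$.

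Call $\{h:\kappa_r(h)<2\}$ the *support* of $r$. A request that is neither far nor stale has its predecessor in sweep $p-1$ or phase $p$, and the two supports intersect. This determines every predecessor in the group.

1. The probes of a phase have disjoint supports. So the predecessor of probe $(a,j)$ is the anchor of $(j,0)$ or $(j,1)$ in sweep $p-1$. Since the test is matched, it is the anchor of $(j,z_j)$.

2. The support of the test is disjoint from those of the probes in the phase. Indeed, a home $h_{j,b,\sigma}$ in the former has $f_{a,j}(\sigma)\ne b$, while one in the latter has $f_{a,j}(\sigma)=b$. It is also disjoint from the supports of the other tests in the phase. The anchors of $(j,z_j)$ are already predecessors of probes. The only remaining candidate is reserve anchor $i$ in sweep $p-1$, which gives $\bar d=2+\frac18$.

3. The predecessor of reserve anchor $i$ in sweep $p$ is either the test or reserve anchor $i$ in sweep $p-1$. The latter is already taken. So the predecessor is the test, and again $\bar d=2+\frac18$.

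Every request has $\bar d\ge2$, and every far request has $\bar d=3$. Therefore
$$\sum\bar d(r',r)\ge2T_0+\Phi+\tfrac14(M-2\Phi).$$
By (7), $\mathrm{ALG}\ge2T_0+M/4$. Take expectations and use (8). ∎

### B.3. Proof of Proposition 1

Repeat every codeword $g=\lfloor k/(3N)\rfloor\ge k/(6N)$ times. This gives an $(N',m,q,s')$-code with $N'=gN$ and $s'=gs$. Since $s\le N$, we have $2N'+s'\le k$. Apply the construction of Section 5.2 to this code. The number of points is at most
$$k|\Sigma|+7(k+mN'+ms'2^q)\le k(|\Sigma|+14m2^q)\le n.$$

Take $\rho=\lfloor T/(2km)\rfloor\ge T/(4km)$. A phase has $N'+s'+k\le2k$ requests, so $T_0\le T$. Fill the remaining rounds with requests at the home $h_1$.

Write $E$ for the repeated code. For a message $u$, let $C_u$ consist of all reserve homes and the homes $h_{j,b,E(u)_j}$ for all $j$ and $b$. This is a $k$-set. It pays $2$ for each anchor and probe, and nothing for the final requests at $h_1$. It pays $2$ for a test $(a,i,z)$ unless
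$$z_j=f_{a,j}(E(u)_j)\quad\text{for every }j\in S_{a,i},$$
in which case it pays $2+\frac14$. The exceptional pattern has parity $u_a$. Given $y_p$, it occurs with probability $2^{1-q}\mathbf 1\{y_p=u_a\}$.

Condition on all the bits $y_p$. Choose $u_a$ to be a least frequent value of $y_p$ among the $\rho$ phases with index $a$. This value occurs $(\rho-|\xi_a|)/2$ times, where $\xi_a$ is the sum of $(-1)^{y_p}$ over those phases. Thus
$$\mathbb E\min_C\mathrm{STAT}(C)\le2T_0+\tfrac14s'2^{-q}\sum_{a=1}^m\big(\rho-\mathbb E|\xi_a|\big).$$
We have $\mathbb E\xi_a^2=\rho$ and $\mathbb E\xi_a^4\le3\rho^2$. Hölder's inequality then gives $\mathbb E|\xi_a|\ge\sqrt{\rho/3}$.

Subtract this bound from that of Lemma 6, and divide all distances by $3$. The expected regret of every algorithm is at least
$$\frac{s'2^{-q}m}{12}\sqrt{\frac\rho3}\ge\frac{s'}{42\cdot2^q}\sqrt{\frac{mT}k}\ge\frac s{252\,N\,2^q}\sqrt{kmT}.$$
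The request distribution does not depend on the algorithm. So for each algorithm, some fixed sequence gives at least this regret. ∎

### B.4. Proof of Theorem 2

Put $\varepsilon=1/\log\log k$. Let $Q$ be the power of two in $(\frac12\sqrt{\log k},\sqrt{\log k}\,]$. Let $v$ be the largest integer with $3Q^v\le k$, and put $N=Q^v>k/(3Q)$ and $\Lambda=4^v\log Q$.

We have $v\le\log k/\log Q=(2+o(1))\varepsilon\log k$ and $2\log4<3$. Hence, for large $k$,
$$2\Lambda\le k^{3\varepsilon}\le\log n.$$

Let $\mu=\lfloor\log n/(2\Lambda)\rfloor\ge\log n/(4\Lambda)$. Encode $\mu$ separate messages with the code of Lemma 5(a), and combine their symbols at each coordinate into one symbol. The resulting code has the same $N$, $q$ and $s$. Its alphabet size and message length satisfy
$$|\Sigma|\le\sqrt n,\qquad\frac{k\log n}{12Q\Lambda}\le m=\mu N\le\frac{k\log n}2.$$

For large $k$ we have $2^q\le k\le n^{1/10}$, and so $k(|\Sigma|+14m2^q)\le n$. Also $T\ge k^2\log n\ge2km$. Proposition 1 gives
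$$R^{\rm serv}(k,n,T)\ge\frac{k\sqrt{T\log n}}{252\,Q\,2^Q\sqrt{12Q\Lambda}}.$$
Here $\sqrt\Lambda\le k^{3\varepsilon/2}$. The rest of the denominator is $\exp(O(\sqrt{\log k}))$, which is at most $k^{\varepsilon/2}$ for large $k$. ∎

## Appendix C. Supplements for Section 6

### C.1. Proof of Theorem 3

Let $Q$ be the largest power of two with $3Q^{16Q}\le k$. Then $Q=\Theta(\log k/\log\log k)$. For the code of Lemma 5(b), each of $|\Sigma|$, $m$ and $2^q$ is $k^{o(1)}$. For large $k$, Proposition 1 therefore applies with $n=k^2$ and any $T\ge k^2$. It gives
$$R^{\rm serv}(k,k^2,T)\ge\frac{4^{Q-2}}{252\,Q\,2^Q}\sqrt{kT}=2^{\Omega(Q)}\sqrt{kT}.\qquad∎$$

### C.2. Proof of Corollary 1

The encoding is injective and binary, so $m\le N$. Take $k=3N$, $n=k^3$ and $T=k^2$. For fixed $q$ and large $N$, the conditions of Proposition 1 hold. Since $s=\Omega(N)$, the regret is $\Omega(\sqrt{kmT})$. Comparing with the assumed upper bound gives $m=O(k^{1-2\beta})=O(N^{1-2\beta})$. ∎
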